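# A short proof of the decomposability theorems for partially defined Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Boros, Gurvich, Hammer, Ibaraki and Kogan on recognizing decomposable extensions of partially defined Boolean functions. Both NP-completeness results follow from one reduction without auxiliary vertices, and the polynomial cases, general and positive, follow from one elementary criterion. One of these cases restricts the number of variables read directly by the outer function. As in the original argument, the bound obtained is $\log_2\log_2 N+O(1)$, where $N$ is the larger of the numbers of variables and examples. We show that the printed bound $O(\log\log N)$, if read with an arbitrary constant factor, would contradict the Exponential Time Hypothesis.

## 1. Introduction

Suppose that some binary vectors have been classified as true or false, and that certain groups of their components are believed to act together. It is natural to ask whether each group can be summarized by a single bit without losing the ability to tell the true vectors from the false ones. In data analysis such a bit is an intermediate concept, and in circuit design it is the output of a subcircuit.

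Boros, Gurvich, Hammer, Ibaraki and Kogan [2] determined the complexity of this question for the basic forms of decomposition, both for arbitrary functions (their main theorem) and for positive ones. Later work treats further positive and Horn decompositions [6] and the search for suitable groups [7]; see [3] for background. We know of no complete proof of the two theorems other than that of [2], where nine cases are treated one at a time.

In this paper we prove both theorems, with three simplifications.

* The hardness proofs in [2] attach six auxiliary vertices to each edge of a hypergraph. We use the edges themselves as false vectors and the triples $(u,u,u)$ as true vectors. One application of the pigeonhole principle then settles both hard cases.
* The positive cases with at most two inner functions are handled in [2] by forbidden subgraphs or, in the hardest case, by preprocessing followed by a system with auxiliary variables. We obtain all three from the distributive law.
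* The positive case with three inner functions is handled in [2] by guessing an example and reducing to the preceding case. We observe that only two positive functions of three variables give rise to clauses of length three, and that both are trivial to test. This also lowers the running time by a factor equal to the number of examples.

Several ingredients come from [2]: regarding the values of the inner functions as unknowns, the pairwise criterion for the existence of the outer function, and the enumeration of outer functions followed by 2-satisfiability. Our reduction can be viewed as a collapsed and symmetrized form of theirs. Hypergraph 2-coloring was used earlier for hardness proofs in learning theory [8]. No statement of [2] is assumed below.

## 2. Main results

A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$, whose elements we call *examples*. An *extension* of $(T,F)$ is a Boolean function equal to 1 on $T$ and to 0 on $F$. We write $x[S]$ for the projection of $x$ on $S\subseteq\{1,\dots,n\}$.

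Given sets $S_0,\dots,S_k$, which may overlap, we say that $f$ is *of scheme* $g(S_0,h_1(S_1),\dots,h_k(S_k))$ if there are Boolean functions $g,h_1,\dots,h_k$ such that

$$f(x)=g\bigl(x[S_0],h_1(x[S_1]),\dots,h_k(x[S_k])\bigr)\quad\text{for all }x. \tag{1}$$

An empty $S_0$ is not written. In a *positive scheme*, each of $g,h_1,\dots,h_k$ must be positive, that is, nondecreasing in every variable.

The input consists of $T$, $F$ and the sets $S_i$. Logarithms are to base 2, and

$$m=|T|+|F|,\qquad N=\max(m,n,2),\qquad r=\bigl|\{x[S_0]\mid x\in T\cup F\}\bigr|\le 2^{|S_0|}.$$

**Theorem 1** ([2]). *Whether a pdBf has an extension of the given scheme is decidable in polynomial time for*

(a) $f=g(S_0,h_1(S_1))$,

(b) $f=g(h_1(S_1),h_2(S_2))$,

(c) $f=g(S_0,h_1(S_1),h_2(S_2))$ *with* $r=O(\log N)$, *and in particular with* $|S_0|\le\log\log N+O(1)$.

*It is NP-complete, even when the sets $S_i$ are disjoint, for*

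(d) $f=g(S_0,h_1(S_1),h_2(S_2))$,

(e) $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$.

The wording of (c) differs from Theorem 1 of [2], where the hypothesis is printed as $|S_0|=O(\max(\log\log n,\log\log m))$. Proposition 11 of [2] proves polynomiality for $r=O(\log N)$, exactly as above, and presents the printed hypothesis as a special case. However, $|S_0|\le C\log\log N$ gives only $r\le(\log N)^C$, so for $C>1$ the time bound is quasi-polynomial, both there and here. We do not prove polynomiality for arbitrary $C$. Proposition 4 shows that doing so would refute the Exponential Time Hypothesis.

**Theorem 2** ([2]). *Whether a pdBf has an extension of the given positive scheme is decidable in polynomial time for*

(a) $f=g(S_0,h_1(S_1))$,

(b) $f=g(h_1(S_1),h_2(S_2))$,

(c) $f=g(S_0,h_1(S_1),h_2(S_2))$,

(d) $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$.

We use two classical results, both of which are also used in [2].

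* **2-satisfiability** [1]. The satisfiability of a *quadratic* system, meaning a set of clauses with at most two literals each, is decidable in linear time.
* **Hypergraph 2-coloring** [5]. Given a hypergraph whose edges have three vertices each, it is NP-complete to decide whether its vertices can be colored 0 and 1 so that no edge is monochromatic.

## 3. Basic notations and a common criterion

Let $a\preceq b$ mean $a=b$ for general schemes, and $a\le b$ componentwise for positive schemes. Call a Boolean function $\varphi$ *admissible* if $a\preceq b$ implies $\varphi(a)\le\varphi(b)$. In either setting these are exactly the functions allowed in (1). We have:

$(*)$ *An admissible function equal to 1 on a set $A$ and to 0 on a set $B$ exists if and only if there are no $a\in A$ and $b\in B$ with $a\preceq b$.*

Necessity is clear. For sufficiency, let $\varphi(z)=1$ exactly when $a\preceq z$ for some $a\in A$.

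For each example $x$, introduce binary unknowns $p(x)=(p_1(x),\dots,p_k(x))$, where $p_i(x)$ stands for $h_i(x[S_i])$. Consider the conditions

$$p_i(x)\le p_i(y)\quad\text{for } 1\le i\le k \text{ and all examples }x,y\text{ with }x[S_i]\preceq y[S_i], \tag{2}$$

$$g(x[S_0],p(x))=1\ \text{ for }x\in T,\qquad g(y[S_0],p(y))=0\ \text{ for }y\in F, \tag{3}$$

$$p(x)\not\preceq p(y)\quad\text{for all }x\in T,\ y\in F\text{ with }x[S_0]\preceq y[S_0]. \tag{4}$$

**Proposition 1.** *For a general or positive scheme, the following are equivalent:*

(i) *$(T,F)$ has an extension of this scheme;*

(ii) *the system* (2), (3) *has a solution for some admissible $g$;*

(iii) *the system* (2), (4) *has a solution.*

**Proof.** Fix values of the unknowns. By $(*)$, condition (2) holds exactly when there are admissible functions $h_i$ with $h_i(x[S_i])=p_i(x)$ for all examples $x$. Thus (i) and (ii) are equivalent. By $(*)$ again, condition (4) holds exactly when some admissible $g$ satisfies (3). □

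Each inequality in (2) is the clause $\bar p_i(x)\vee p_i(y)$. More generally, any condition on two unknowns is quadratic, since each forbidden pair of values is excluded by one clause. For $k\le3$, the $O(m^2)$ conditions in (2) and (4) can be listed in time $O(m^2n)$.

## 4. Tractable general schemes

**Proposition 2.** *The existence of an extension can be decided in time $O(m^2n)$ for scheme $g(S_0,h_1(S_1))$, and in time $O(16^r m^2n)$ for scheme $g(S_0,h_1(S_1),h_2(S_2))$.*

**Proof.** For $k=1$, each condition in (4) involves two unknowns, so the system (2), (4) is quadratic.

For $k=2$ and fixed $g$, each condition in (3) involves two unknowns, so the system (2), (3) is quadratic. It depends on $g$ only through the $r$ two-variable functions $g(x[S_0],\cdot,\cdot)$, where $x$ is an example. Try all $16^r$ choices of these functions. □

This proves Theorem 1(a) and (c). It also proves (b), where $r\le1$.

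**Remark.** Linear dependence on $m$, as in [2], is easily recovered. Radix sort the projections and identify $p_i(x)$ with $p_i(y)$ whenever $x[S_i]=y[S_i]$, which removes (2). For $k=1$, group the examples by their projection on $S_0$. In each group meeting both $T$ and $F$, fix one true and one false example, and keep only the conditions in (4) involving at least one of these two. They imply the others. The running times become $O(mn)$ and $O(mn+16^r m)$.

## 5. Schemes $f=g(S_0,h_1(S_1),h_2(S_2))$ and $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$

Let $H=(W,E)$ be a hypergraph whose edges have three vertices each. Identify its vertices with distinct binary vectors of length $s=\lceil\log|W|\rceil$. Split $n=3s$ variables into consecutive blocks $B_1,B_2,B_3$ of length $s$, and put

$$T=\{(u,u,u)\mid u\in W\},\qquad F=\{(u,v,w)\mid\{u,v,w\}\in E\}. \tag{5}$$

Each edge appears in $F$ in all six orders.

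**Proposition 3.** *For the pdBf* (5), *the following are equivalent:*

(i) *$H$ is 2-colorable;*

(ii) *there is an extension of scheme $g(h_1(B_1),h_2(B_2),h_3(B_3))$;*

(iii) *there is an extension of scheme $g(B_1,h_2(B_2),h_3(B_3))$.*

**Proof.** (i) ⇒ (ii). Let $h_1,h_2,h_3$ all agree on $W$ with one proper 2-coloring, and let $g$ be 1 exactly when its three arguments are equal.

(ii) ⇒ (iii). Absorb $h_1$ into $g$.

(iii) ⇒ (i). Take any edge. Two of its three vertices have the same value of $h_2$, so we may write it as $\{u,v,w\}$ with $h_2(u)=h_2(v)$. Since

$$g(u,h_2(u),h_3(u))=1\quad\text{and}\quad g(u,h_2(v),h_3(w))=0,$$

we get $h_3(u)\ne h_3(w)$. Hence $h_3$ is a proper 2-coloring of $H$. □

The construction takes polynomial time, and both problems are in NP because a solution of (2), (4) is a certificate. This proves (d) and (e), and completes the proof of Theorem 1.

The next statement serves only to justify the comment following Theorem 1.

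**Proposition 4.** *Suppose that, for every constant $C$, the problem in Theorem* 1(d) *restricted to $|S_0|\le C\log\log N$ is solvable in polynomial time. Then, for every $\varepsilon>0$, every problem in NP is solvable in time $2^{O(\ell^\varepsilon)}$ on inputs of length $\ell$.*

**Proof.** Reduce the given problem to hypergraph 2-coloring and apply (5). This gives an equivalent instance of (d), of size polynomial in $\ell$, with $|S_0|=s\le a\log\ell$ for a constant $a$ and all $\ell\ge2$. Add to $S_1$ a further $\lceil2^{\ell^\varepsilon}\rceil$ variables that are 0 in every example. The answer is unchanged, and the size becomes $2^{O(\ell^\varepsilon)}$. Now $\log\log N\ge\varepsilon\log\ell$, so the assumed algorithm for $C=a/\varepsilon$ applies. □

A 3-SAT instance with $\nu$ variables and no repeated clauses has length $O(\nu^4)$. Taking $\varepsilon=1/5$ would solve it in time $2^{o(\nu)}$, which the Exponential Time Hypothesis [4] excludes.

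## 6. Positive schemes with at most two inner functions

**Proposition 5.** *For a positive scheme with $k\in\{1,2\}$ and arbitrary $S_0$, the existence of an extension can be decided in time $O(m^2n)$.*

**Proof.** Here $p(x)\not\preceq p(y)$ says that $p_i(x)=1$ and $p_i(y)=0$ for some $i$. For $k=1$ this is a pair of one-literal clauses. For $k=2$ it reads

$$p_1(x)\,\bar p_1(y)\ \vee\ p_2(x)\,\bar p_2(y),$$

which is quadratic by the distributive law

$$ab\vee cd=(a\vee c)(a\vee d)(b\vee c)(b\vee d).$$

Thus (2), (4) is a quadratic system with $O(m^2)$ clauses. □

This proves Theorem 2(a), (b) and (c).

## 7. Positive scheme $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$

**Proposition 6.** *For this positive scheme, the existence of an extension can be decided in time $O(m^2n)$.*

**Proof.** We test the system (2), (3) for each of the 20 positive functions $g(z_1,z_2,z_3)$.

By positivity, $g(z)=0$ says that $z$ lies above no minimal true vector $a$ of $g$, and $g(z)=1$ says that $z$ lies below no maximal false vector $b$. These requirements are expressed, respectively, by the clauses

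$$\bigvee_{i:\,a_i=1}\bar z_i\quad\text{(one for each }a)\qquad\text{and}\qquad\bigvee_{i:\,b_i=0}z_i\quad\text{(one for each }b).$$

Such a clause has three literals only if $a=(1,1,1)$ or $b=(0,0,0)$, that is, only if $g=z_1z_2z_3$ or $g=z_1\vee z_2\vee z_3$. For every other $g$, the system (2), (3) is quadratic and has $O(m^2)$ clauses.

If $g=z_1z_2z_3$, then every solution has $p_i(y)=1$ whenever $x[S_i]\le y[S_i]$ for some $x\in T$. Set these unknowns to 1 and all others to 0. This assignment satisfies (2), satisfies (3) on $T$, and lies below every solution. Hence it also satisfies (3) on $F$ if any solution exists, so it is the only assignment we need to test. This takes time $O(m^2n)$.

The case $g=z_1\vee z_2\vee z_3$ follows by interchanging 0 with 1, $T$ with $F$, and $\le$ with $\ge$. □

This completes the proof of Theorem 2.

## 8. Conclusions

Table 1 lists the bounds proved and the argument behind each. In every polynomial case the outer function is either eliminated, through (4), or enumerated, through (3). The last positive entry is $O(m^3n)$ in [2].

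**Table 1.** Summary of the proofs

| Scheme | General extensions | Positive extensions |
|---|---|---|
| $g(S_0,h_1(S_1))$ | $O(mn)$; eliminate $g$ | $O(m^2n)$; eliminate $g$ |
| $g(h_1(S_1),h_2(S_2))$ | $O(mn)$; enumerate $g$ | $O(m^2n)$; eliminate $g$ |
| $g(S_0,h_1(S_1),h_2(S_2))$ | NP-complete by (5); $O(mn+16^r m)$ by enumerating $g$ | $O(m^2n)$; eliminate $g$ |
| $g(h_1(S_1),h_2(S_2),h_3(S_3))$ | NP-complete by (5) | $O(m^2n)$; enumerate $g$ |

Condition (4) also shows why positivity changes the complexity in the third row. For two-bit vectors $p$ and $q$, the requirement $p\not\le q$ is quadratic, whereas systems of requirements $p\ne q$ can express hypergraph 2-coloring.
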